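\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\cube}{\{-1,1\}^d}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}

\title{The Communication Complexity of Approximate Closest Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice holds $n$ points and Bob holds $q\le n$ points in a $d$-dimensional Euclidean space. They must decide whether some point of Alice lies within distance $r$ of some point of Bob, or all such distances exceed $(1+\epsilon)r$. We show that with public randomness, error $1/3$ and any number of rounds, this takes
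\[ \Theta\left(q\log(2n/q)+\epsilon^{-2}q\log(2n)\right) \]
bits for the worst threshold $r$. The bound holds for all $1\le q\le n$ and all $\epsilon>0$, provided $d\ge C(1+\epsilon^{-2})\log(2n)$ for an absolute constant $C$. The first term is the known cost of set disjointness. The second shows that the $\epsilon^{-2}\log n$ bits per point spent by Euclidean distance sketches are needed even for a one-bit answer, and even with interaction. For small $\epsilon$ and large $n$, we deduce lower bounds for interactive nearest neighbor search and for multi-pass streaming algorithms for closest pair and diameter. The proof evaluates the acceptance probability of a protocol at \emph{complex} correlations, where it is controlled by an inequality of Beckner.
\end{abstract}

\section{Introduction}

In the approximate closest pair problem, we are given two sets $X$ and $Y$ of points in a $d$-dimensional space, and wish to find the smallest distance between them up to a factor of $1+\epsilon$. If $X$ is a data set and $Y$ is a batch of queries, the decision version asks only whether any query has a near neighbor. This question arises whenever two parties compare collections of noisy records. We study how many bits they must exchange to answer it.

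The standard solution is to compress the points. Dimensionality reduction brings the dimension down to $O(\epsilon^{-2}\log n)$ (\cite{JL84}), and for a fixed distance threshold, $O(\epsilon^{-2}\log n)$ \emph{bits} per point are enough (\cite{KOR00}). Indyk and Wagner~\cite{IW18} showed that nearly the same number of bits supports approximate nearest neighbor queries at all distance scales at once, when the coordinates are polynomially bounded integers.

The quantity $\epsilon^{-2}\log n$ is known to be necessary for representing all distances within a point set (\cite{AK17,LN17,IW22}). The lower bounds known for two parties are summarized in Table~\ref{tbl:related}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
 & Output & Rounds & Error & Lower bound \\
\hline
\cite{MWY13,IW18} & all $nq$ distances & one-way & constant & $\epsilon^{-2}n\log n$ \\
\cite{IW18} & a nearest neighbor, $q=1$ & one-way & below $1/n^2$ & $\epsilon^{-2}n\log n$ \\
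\cite{KS92,Raz92,Pat11} & one bit & any & constant & $q\log(2n/q)$ \\
\cite{CR12} & one bit, $n=q=1$ & any & constant & $\epsilon^{-2}$ \\
\cite{AIP06} & one bit, $q=1$ & any & constant & $\epsilon^{-2}\log n$ \\
\hline
This paper & one bit, any $q\le n$ & any & constant & $\epsilon^{-2}q\log n$ \\
\hline
\end{tabular}
\caption{Communication lower bounds for $|X|=n$ and $|Y|=q$ in sufficiently high dimension. One-way messages are sent by the holder of $X$. The first, second and fifth rows assume that $\epsilon$ is not too small in terms of $n$. The first row has an additional term that depends on the coordinate precision.}
\label{tbl:related}
\end{table}

None of the earlier bounds settles the case $q=n$ with interaction. The one-way bounds use a long output or a polynomially small error, and the exact version of the problem shows that such conditions can matter. Listing a hash of every point costs $\log n$ bits per point, yet H\aa stad and Wigderson~\cite{HW07} decide whether two $n$-element sets intersect with only $O(n)$ bits, by taking turns discarding elements. One might hope that the approximate version can likewise be solved with $O(n/\epsilon^2)$ bits. To our knowledge, no bound superlinear in $n$ was known for any fixed $\epsilon$.

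\paragraph{Our results}
We determine the complexity of the decision problem up to a constant factor, for all $n$, $q$ and $\epsilon$. (See Section~\ref{sec:formal} for the formal definitions.) Below, $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Let $1\le q\le n$, $\epsilon>0$ and $d\ge C(1+\epsilon^{-2})\log(2n)$. The communication complexity of the gap-closest-pair problem, for the worst threshold $r$, is
\[ \Theta\left(q\log\frac{2n}{q}+\frac{q\log(2n)}{\epsilon^2}\right)\;\;\text{bits.} \]
\end{theorem}

The lower bound is proved in Section~\ref{sec:reductions} and the upper bound in Appendix~\ref{sec:upper}. For $q=n$ the complexity is $\Theta(n+\epsilon^{-2}n\log(2n))$. Thus the linear bound of~\cite{HW07} survives only when the approximation factor is $\Omega(\sqrt{\log n})$. For $\epsilon\le1$, no protocol improves by more than a constant factor on a single message containing the sketches of Bob's points.

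We can also say who has to speak. For $\gamma\in(0,1/2]$, write
\[ n_\gamma=\begin{cases} n & \text{if } q\ge n^\gamma,\\ n^{1-\gamma} & \text{otherwise.}\end{cases} \]
In both cases $n_\gamma\ge q$.

\begin{theorem}\label{thm:asym}
For every $\gamma\in(0,1/2]$ there are $c,n_0>0$ with the following property. Let $n\ge n_0$, $1\le q\le n$, $0<\epsilon\le1$ and $d\ge C\epsilon^{-2}\log n$. For a suitable threshold $r$, in every protocol for the gap-closest-pair problem, either Bob sends at least $c\epsilon^{-2}q\log n$ bits or Alice sends at least $c\epsilon^{-2}n_\gamma\log n$ bits.
\end{theorem}

With polynomially many queries, one player must therefore send as much as a full sketch of their input, up to a constant factor. The case $q=1$ is the lower bound of Andoni, Indyk and P\u{a}tra\c{s}cu~\cite{AIP06}, here obtained in dimension $O(\epsilon^{-2}\log n)$ and for arbitrarily small $\epsilon$.

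The same alternative applies to the search problem of~\cite{IW18}.

\begin{theorem}\label{thm:ann}
For every $\gamma\in(0,1/2]$ there are $c,n_0,\epsilon_0>0$ with the following property. Let $n\ge n_0$, $1\le q\le n$, $0<\epsilon\le\epsilon_0$ and $d\ge C\epsilon^{-2}\log n$. In every protocol for the all-nearest-neighbors problem, either Bob sends at least $c\epsilon^{-2}q\log n$ bits or Alice sends at least $c\epsilon^{-2}n_\gamma\log n$ bits.
\end{theorem}

For $q\ge n^\gamma$, the leading term $\epsilon^{-2}n\log n\log(1/\epsilon)$ in the sketch size of~\cite{IW18} is thus optimal up to the factor $\log(1/\epsilon)$. This holds at constant error, even if Bob may send $o(\epsilon^{-2}\log n)$ bits of feedback per query over any number of rounds.

\paragraph{Streaming}
One-pass algorithms that approximate the diameter of a high-dimensional point set to within a small constant factor need $\Omega(n)$ space (\cite{AS15}). We show that in dimension $\Theta(\epsilon^{-2}\log n)$, any constant number of passes requires memory proportional to the entire input.

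\begin{theorem}\label{thm:stream}
For all sufficiently large $n$ and all $0<\epsilon\le1/12$, there is $d=\Theta(\epsilon^{-2}\log n)$ with the following property. Any $m$-pass streaming algorithm that $(1+\epsilon)$-approximates the closest pair distance, or the diameter, of $2n$ points in $\cube$ with probability $2/3$ uses $\Omega(nd/m)$ bits of memory.
\end{theorem}

\paragraph{Our techniques}
A natural attempt is to combine $n$ independent instances of the Gap-Hamming problem, pairing the $i$th point of Alice with the $i$th point of Bob. This cannot produce the factor $\log n$, because the OR of $n$ noisy tests can be computed with $O(n)$ tests (\cite{FRPU94}). The players must not know which pairs to compare. We therefore use the ``light bulb'' distribution of Valiant~\cite{Val88}. All points are uniform in $\cube$, with $d=\Theta(\rho^{-2}\log n)$, and in the positive case one hidden pair has correlation $\rho$. For small $\epsilon$ we take $\rho=\Theta(\epsilon)$. (Dagan and Shamir~\cite{DS18} study correlation detection when the coordinates, rather than the points, are split between the parties.)

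The acceptance probability of a protocol is a polynomial $P(\rho)$, and we want to show that $P(\rho)\approx P(0)$. We treat low and high degrees separately, as is common in Fourier-analytic communication bounds (\cite{GKKRW07}) and in the study of planted problems (\cite{Hop18}). Degrees up to a small multiple of $\log n$ contribute little because a random point set has nearly the right low-degree moments. The difficulty lies in the high degrees. For a protocol that reveals $b$ bits per point, the usual hypercontractive inequality bounds the growth of $P$ by $e^{O(b|z|)}$ at a point $z$. This leads to $b=\Omega(\epsilon^{-1}\log n)$, which misses a factor of $1/\epsilon$.

Our main observation is that the growth is much slower. At an \emph{imaginary} correlation $\ii t$, the inequality behind Beckner's sharp Hausdorff--Young theorem~\cite{Bec75} gives $e^{O(bt^2)}$. A real correlation can be generated by public randomness, which costs the protocol nothing. Together these yield
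\[ |P(z)|\le e^{O(b\,(\operatorname{Im}z)^2)}\qquad\text{for all complex } z \text{ with } |z|\le1/2 , \]
and Cauchy's estimate then disposes of all degrees above $O(\rho^2b)$.

For a single pair of points, this is a short proof of the Gap-Hamming lower bound of Chakrabarti and Regev~\cite{CR12}. Other proofs appear in~\cite{Vid12,She12,HLPS19,GSTW23}. The last of these bounds the linear coefficient of $P$, whereas we need comparable control of the coefficients of order $\log n$ and beyond. The characteristic function of $\ip xy$ on a rectangle, which is $P$ at imaginary arguments in a different normalization, was used for anti-concentration by Rao and Yehudayoff~\cite{RY22}.

Finally, a protocol that sends $b$ bits per point on average may reveal some points completely. We remove the contribution of such points from $P$. The removal depends on the transcript, but it deletes only whole rows and columns from the matrix of pairs. Its effect on the low degrees is therefore controlled by the operator norm of a random matrix.

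\section{Formal Problem Statements}\label{sec:formal}

Alice has a list $X=(x_1,\ldots,x_n)$ and Bob has a list $Y=(y_1,\ldots,y_q)$ of points in $\{-\Phi,\ldots,\Phi\}^d$, where $1\le q\le n$ and $\Phi\ge1$. Repetitions are allowed, and distances are Euclidean. None of our bounds depends on $\Phi$. The hard inputs have coordinates $\pm1$ and are padded with zeros if $d$ is larger than needed.

The players share a random string and may exchange any number of messages. The number of bits a player sends is measured in the worst case over inputs and randomness. For a decision problem, the answer is determined by the transcript and the shared string. We write $[n]=\{1,\ldots,n\}$ and use $\log$ for the binary logarithm.

\paragraph{Problem 1 -- Gap-closest-pair:}
A threshold $r>0$ is known to both players. With probability at least $2/3$, the protocol must accept if $\min_{i,j}\norm{x_i-y_j}\le r$, and reject if $\min_{i,j}\norm{x_i-y_j}>(1+\epsilon)r$.

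\paragraph{Problem 2 -- All-nearest-neighbors:}
Bob outputs indices $i_1,\ldots,i_q\in[n]$. With probability at least $2/3$, they must satisfy $\norm{y_j-x_{i_j}}\le(1+\epsilon)\min_i\norm{y_j-x_i}$ for all $j\in[q]$. This is the problem of~\cite{IW18}, with interaction and shared randomness allowed.

\paragraph{Problem 3 -- Planted pair:}
For $\rho\in[0,1]$, a pair $x,y\in\cube$ is \emph{$\rho$-correlated} if $x$ is uniform and each coordinate of $y$ independently agrees with that of $x$ with probability $(1+\rho)/2$. To sample $(X,Y)$ from the distribution $\D_\rho$, choose $(I,J)\in[n]\times[q]$ uniformly, let $(x_I,y_J)$ be $\rho$-correlated, and let all other points be independent and uniform. Under $\D_0$ all points are independent. The players must distinguish $\D_\rho$ from $\D_0$.

\section{Basic Inequality}\label{sec:basic}

This section proves the estimate on which all of our new lower bounds rest. Expectations and $L_p$ norms of functions on $\cube$ are taken with respect to the uniform measure.

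\subsection{Complex Correlations}

For $S\subseteq[d]$ let $\chi_S(x)=\prod_{a\in S}x(a)$, where $x(a)$ is the $a$th coordinate of $x$. For $z\in\mathbb C$ and real functions $f,g$ on $\cube$, define
\begin{align*}
K_z(x,y)&=\prod_{a=1}^d\big(1+z\,x(a)y(a)\big)=\sum_S z^{|S|}\chi_S(x)\chi_S(y),\\
Q_z(f,g)&=\E_{x,y}\big[f(x)g(y)K_z(x,y)\big]=\sum_S z^{|S|}\hat f(S)\hat g(S),
\end{align*}
where $x,y$ are independent and uniform, and $\hat f(S)=\E[f\chi_S]$. For $\rho\in[0,1]$, the function $K_\rho$ is the density of a $\rho$-correlated pair.

We use the product form of Beckner's two-point inequality.

\begin{lemma}[\cite{Bec75}]\label{lmm:beckner}
Let $1<p\le2$ and $p'=p/(p-1)$. Every $f:\cube\to\mathbb C$ satisfies
\[ \Big\lVert\sum_S\big(\ii\sqrt{p-1}\big)^{|S|}\hat f(S)\chi_S\Big\rVert_{p'}\le\norm f_p . \]
\end{lemma}

By H\"older's inequality, it follows that for real $f,g$ and $t\in[-1,1]$,
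\begin{equation}\label{eq:imag}
|Q_{\ii t}(f,g)|\le\norm f_{1+t^2}\norm g_{1+t^2}.
\end{equation}
(Negative $t$ follows by complex conjugation, and $t=0$ is trivial.) The analogous inequality for a real correlation $t$ has exponent $1+|t|$. This difference is the source of the factor $\epsilon^{-2}$.

\begin{definition}\label{def:bounded}
Let $M\ge1$. A polynomial $P$ is \emph{$M$-bounded} if it is a finite sum $P(z)=\sum_Rw_RQ_z(f_R,g_R)$, where
\begin{enumerate}
\item $w_R\ge0$ and $\sum_Rw_R\le1$;
\item $f_R$ and $g_R$ take values in $[0,M]$;
\item $\sum_Rw_Rf_R(x)g_R(y)\le1$ for all $x,y\in\cube$.
\end{enumerate}
\end{definition}

An average of $M$-bounded polynomials is again $M$-bounded.

\begin{lemma}\label{lmm:growth}
If $P$ is $M$-bounded and $|z|\le1/2$, then $|P(z)|\le M^{8(\operatorname{Im}z)^2}$.
\end{lemma}
\begin{proof}
Write $z=\theta h+(1-h)\ii t$, where $h=|\operatorname{Re}z|\le1/2$, $\theta\in\{-1,1\}$ and $t$ is real. Then $|t|\le2|\operatorname{Im}z|\le1$. Each factor of $K_z$ is a convex combination,
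\[ 1+z\,x(a)y(a)=h\big(1+\theta\,x(a)y(a)\big)+(1-h)\big(1+\ii t\,x(a)y(a)\big). \]
Here $1+\theta x(a)y(a)$ is the density of a uniform bit $x(a)$ together with $y(a)=\theta x(a)$.

Let $W\subseteq[d]$ contain each coordinate independently with probability $h$, and let $\xi\in\{-1,1\}^W$ be uniform. Let $f'_R$ be $f_R$ with the coordinates in $W$ fixed to $\xi$, and let $g'_R$ be $g_R$ with these coordinates fixed to $\theta\xi$. Expanding the product gives
\[ P(z)=\E_{W,\xi}\sum_Rw_RQ_{\ii t}(f'_R,g'_R). \]

Fix $W$ and $\xi$. Put $p=1+t^2$ and $m_R=\E f'_R\cdot\E g'_R$. Averaging condition~3 over the free coordinates of $x$ and $y$ shows that $\sum_Rw_Rm_R\le1$. By condition~2, $\norm{f'_R}_p\le M^{1-1/p}(\E f'_R)^{1/p}$, and likewise for $g'_R$. Now~\eqref{eq:imag} and H\"older's inequality give
\begin{align*}
\sum_Rw_R|Q_{\ii t}(f'_R,g'_R)|
&\le M^{2-2/p}\sum_Rw_Rm_R^{1/p}\\
&\le M^{2-2/p}\Big(\sum_Rw_Rm_R\Big)^{1/p}\Big(\sum_Rw_R\Big)^{1-1/p}\le M^{2-2/p}.
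\end{align*}
The lemma follows since $2-2/p\le2t^2\le8(\operatorname{Im}z)^2$.
\end{proof}

\begin{lemma}\label{lmm:tail}
Let $P(z)=\sum_\ell c_\ell z^\ell$ be $M$-bounded, let $k\ge0$ be an integer, and let $\rho\in(0,1)$. Then $\sum_{\ell>k}|c_\ell|\rho^\ell\le\rho^{k+1}M$. If $\rho\le1/4$, then also $\sum_{\ell>k}|c_\ell|\rho^\ell\le2^{-k}M^{32\rho^2}$.
\end{lemma}
\begin{proof}
By Parseval's identity and the Cauchy--Schwarz inequality,
\[ \sum_\ell|c_\ell|\le\sum_Rw_R\norm{f_R}_2\norm{g_R}_2\le M\sum_Rw_R(\E f_R\cdot\E g_R)^{1/2}\le M , \]
which gives the first bound. For the second, Lemma~\ref{lmm:growth} gives $|P(z)|\le M^{32\rho^2}$ on the circle $|z|=2\rho$. By Cauchy's estimate, $|c_\ell|\rho^\ell\le2^{-\ell}M^{32\rho^2}$. Sum over $\ell>k$.
\end{proof}

\subsection{A Single Pair}

The next statement is known up to its constant (see~\cite{CR12,HLPS19,GSTW23}). We need it for bounded $n$, and it shows the method in its simplest form.

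\begin{corollary}\label{cor:coin}
Suppose Alice holds $x\in\cube$ and Bob holds $y\in\cube$. For any protocol with at most $b\ge1$ bits of communication, the acceptance probabilities on a $\rho$-correlated pair and on an independent pair differ by at most $6\rho\sqrt b$.
\end{corollary}
\begin{proof}
We may fix the randomness. The accepted inputs then form a disjoint union of at most $2^b$ rectangles $R=A\times B$. Take $w_R=2^{-b}$, $f_R=2^{b/2}\one_A$ and $g_R=2^{b/2}\one_B$. The resulting polynomial $P$ is $2^{b/2}$-bounded, and $P(\rho)$ is the acceptance probability at correlation $\rho$.

On the disc $|z|\le1/(2\sqrt b)$, Lemma~\ref{lmm:growth} gives $|P(z)|\le2$, and hence $|P(z)-P(0)|\le3$. If $\rho$ lies in this disc, the Schwarz lemma gives $|P(\rho)-P(0)|\le6\rho\sqrt b$. For larger $\rho$ the claim is trivial.
\end{proof}

\section{Planted Pair Lower Bound}\label{sec:planted}

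We now prove the distributional statement behind Theorems~\ref{thm:main}--\ref{thm:stream}.

\begin{theorem}\label{thm:planted}
For every $\gamma\in(0,1/2]$ there are $c_1>0$ and $C_1\ge3$ with the following property. Let $1\le q\le n$ and $\rho\in(0,1)$ satisfy $(1-\rho)\ln n\ge C_1$, and set
\[ d=\lceil200\rho^{-2}\ln n\rceil,\qquad s=(1-\rho)\rho^{-2}\ln n . \]
If Alice sends at most $c_1n_\gamma s$ bits and Bob sends at most $c_1qs$ bits, then the acceptance probabilities under $\D_\rho$ and $\D_0$ differ by at most $0.1$.
\end{theorem}

\paragraph{Parameters}
Set
\[ \lambda=\frac{\gamma}{2000},\qquad \kappa=\frac{\gamma}{8\ln(3/\lambda)},\qquad k=\lfloor\kappa\ln n\rfloor,\qquad M=e^{\kappa s/100},\qquad c_1=\frac{\kappa}{2\cdot10^5}. \]
The constant $C_1$ is sufficiently large in terms of $\gamma$. Since $s\ge C_1$, we may assume that $\ln M\ge2$. By averaging over the shared string, it suffices to treat deterministic protocols. We write $\Pr_0$ and $\E_0$ for probability and expectation under $\D_0$, and $\Pr_\rho$ for probability under $\D_\rho$.

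\subsection{Truncated Acceptance Polynomial}

\paragraph{Rectangles and marginals}
The transcripts partition the inputs into nonempty rectangles $R=A_R\times B_R$. Let $\mu$ denote the uniform probability measure, and let $w_R=\mu(A_R)\mu(B_R)$. Under $\D_0$ conditioned on $R$, the lists $X$ and $Y$ are independent and uniform in $A_R$ and $B_R$. Let $f_{R,i}$ and $g_{R,j}$ be the conditional densities of $x_i$ and $y_j$ with respect to the uniform measure on $\cube$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
w_Rf_{R,i}(x)g_{R,j}(y)={\Pr}_0[(X,Y)\in R\mid x_i=x,\ y_j=y].
\end{equation}

\paragraph{Exposed points}
Given an input $(X,Y)$, let $R$ be its rectangle. Call $x_i$ \emph{exposed} if $f_{R,i}(x_i)>M$, and call $y_j$ exposed if $g_{R,j}(y_j)>M$. Let $u\in\{0,1\}^n$ and $v\in\{0,1\}^q$ be the indicator vectors of the points that are \emph{not} exposed. Let $\alpha$ and $\beta$ be the fractions of exposed points in $X$ and in $Y$.

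\begin{lemma}\label{lmm:exposed}
$\E_0\alpha\le10^{-3}n_\gamma/n$ and $\E_0\beta\le10^{-3}$.
\end{lemma}
\begin{proof}
For a density $f$, the function $f\ln f-f+1$ is nonnegative, and it is at least $f\cdot(\ln M-1)$ wherever $f>M$. Hence
\[ \E\big[f\one_{\{f>M\}}\big]\le\frac{\E[f\ln f]}{\ln M-1}\le\frac{200}{\kappa s}\,\E[f\ln f]. \]
For $f=f_{R,i}$, the left side is the probability that $x_i$ is exposed given $R$. By subadditivity of entropy,
\[ \sum_{i=1}^n\E[f_{R,i}\ln f_{R,i}]\le\ln(1/\mu(A_R)). \]
For any fixed $Y$, the transcript is determined by Alice's bits. The sets $A_R$ with $Y\in B_R$ therefore partition her inputs into at most $2^{c_1n_\gamma s}$ parts. The expectation of $\ln(1/\mu(A_R))$ given $Y$ is the entropy of this partition, so it is at most $c_1n_\gamma s$. Altogether,
\[ \E_0\alpha\le\frac1n\cdot\frac{200}{\kappa s}\cdot c_1n_\gamma s=10^{-3}\,\frac{n_\gamma}{n}. \]
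The argument for $\beta$ is the same, with $q$ in place of both $n$ and $n_\gamma$.
\end{proof}

\paragraph{The polynomial}
Let $\mathcal E$ be any union of transcript rectangles. Define
\begin{equation}\label{eq:P}
P(z)=\E_0\Big[\one_{\mathcal E}\cdot\frac1{nq}\sum_{i,j}u_iv_jK_z(x_i,y_j)\Big]=\sum_\ell c_\ell z^\ell .
\end{equation}

\begin{lemma}\label{lmm:P}
The polynomial $P$ is $M$-bounded. Furthermore, $P(\rho)\le\Pr_\rho[\mathcal E]$ and $P(0)\ge\Pr_0[\mathcal E]-0.002$.
\end{lemma}
\begin{proof}
Write $\tilde f=f\one_{\{f\le M\}}$. Conditioning on the rectangle in~\eqref{eq:P} gives
\[ P(z)=\frac1{nq}\sum_{i,j}\ \sum_{R\subseteq\mathcal E}w_RQ_z(\tilde f_{R,i},\tilde g_{R,j}). \]
Each inner sum is $M$-bounded: conditions 1 and 2 of Definition~\ref{def:bounded} are immediate, and condition 3 follows from~\eqref{eq:bayes}. Hence so is their average.

The density of $\D_\rho$ with respect to $\D_0$ is $\frac1{nq}\sum_{i,j}K_\rho(x_i,y_j)$. Since $K_\rho\ge0$, dropping the factors $u_iv_j$ in~\eqref{eq:P} gives $P(\rho)\le\Pr_\rho[\mathcal E]$. Finally,
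\[ P(0)=\E_0[\one_{\mathcal E}(1-\alpha)(1-\beta)]\ge{\Pr}_0[\mathcal E]-\E_0\alpha-\E_0\beta , \]
and Lemma~\ref{lmm:exposed} applies.
\end{proof}

Exposure was bounded only under $\D_0$. Under $\D_\rho$, we use just the fact that truncation cannot increase a probability.

\subsection{Low Degrees}

Define
\[ L(x,y)=\sum_{1\le|S|\le k}\rho^{|S|}\chi_S(x)\chi_S(y),\qquad \sigma^2=\sum_{1\le|S|\le k}\rho^{2|S|}, \]
and let $\Lambda$ be the $n\times q$ matrix with entries $L(x_i,y_j)$. By~\eqref{eq:P},
\begin{equation}\label{eq:low}
\Big|\sum_{\ell=1}^kc_\ell\rho^\ell\Big|\le\frac{\E_0|u^\top\Lambda v|}{nq}.
\end{equation}
When either argument of $L$ is fixed and the other is uniform, $L$ has mean $0$ and variance $\sigma^2$. Since $\rho^2d\le201\ln n$, we have $\sigma^2\le\lambda^{-k}(1+\lambda\rho^2)^d\le\lambda^{-k}n^{\gamma/8}$. By the choice of $k$,
\begin{equation}\label{eq:sigma}
3^k\sigma^2\le n^{\gamma/4}.
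\end{equation}
This is the only place in the proof where the upper bound on $d$ is used.

\begin{claim}\label{clm:op}
If $q\ge n^\gamma$, then the operator norm of $\Lambda$ satisfies $\E_0\norm\Lambda^2\le3nq$.
\end{claim}

The proof is a second moment computation, deferred to Appendix~\ref{sec:deferred}.

\begin{lemma}\label{lmm:low}
$\E_0|u^\top\Lambda v|\le(0.06+2n^{-3\gamma/8})\,nq$.
\end{lemma}
\begin{proof}
Let $\one$ denote an all-ones vector, and put $\bar u=\one-u$ and $\bar v=\one-v$. Then $u^\top\Lambda v=\one^\top\Lambda v-\bar u^\top\Lambda v$. Given $y_j$, the entries of column $j$ are independent with mean $0$ and variance $\sigma^2$. So by~\eqref{eq:sigma},
\[ \frac{\E_0|\one^\top\Lambda v|}{nq}\le\frac1{nq}\sum_j\E_0\Big|\sum_i\Lambda_{ij}\Big|\le\frac{\sigma}{\sqrt n}\le n^{-3\gamma/8}. \]
It remains to bound $\bar u^\top\Lambda v$.

\textbf{Case I:} $q<n^\gamma$. Lemma~\ref{lmm:exposed} gives $\E_0\alpha\le n^{-\gamma}$. By Cauchy--Schwarz,
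\[ \frac{\E_0|\bar u^\top\Lambda v|}{nq}\le\frac1{nq}\sum_{i,j}\E_0\big[\bar u_i|\Lambda_{ij}|\big]\le\sigma\sqrt{\E_0\alpha}\le n^{-3\gamma/8}. \]

\textbf{Case II:} $q\ge n^\gamma$. Write $\bar u^\top\Lambda v=\bar u^\top\Lambda\one-\bar u^\top\Lambda\bar v$. Treating the rows as we treated the columns gives $\E_0|\bar u^\top\Lambda\one|/(nq)\le\sigma/\sqrt q\le n^{-3\gamma/8}$. For the last term, $\bar u$ and $\bar v$ have Euclidean lengths at most $\sqrt n$ and $\sqrt{\beta q}$. By Cauchy--Schwarz, Claim~\ref{clm:op} and Lemma~\ref{lmm:exposed},
\[ \frac{\E_0|\bar u^\top\Lambda\bar v|}{nq}\le\Big(\frac{\E_0\norm\Lambda^2}{nq}\Big)^{1/2}(\E_0\beta)^{1/2}\le\sqrt{0.003}<0.06 .\qedhere \]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:planted}.}
We bound the high degrees by Lemma~\ref{lmm:tail}, using $k+1\ge\kappa\ln n$. If $\rho\le1/4$, then $32\rho^2\ln M\le0.32\kappa\ln n$, so
\[ \sum_{\ell>k}|c_\ell|\rho^\ell\le2\exp\big(-(\ln2-0.32)\kappa\ln n\big). \]
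If $\rho>1/4$, then $\ln M\le0.16\kappa(1-\rho)\ln n$ and $\rho\le e^{-(1-\rho)}$, so
\[ \sum_{\ell>k}|c_\ell|\rho^\ell\le\exp\big(-0.84\kappa(1-\rho)\ln n\big). \]
Both bounds are at most $2e^{-\kappa C_1/3}$. Combining this with Lemma~\ref{lmm:P}, inequality~\eqref{eq:low} and Lemma~\ref{lmm:low},
\[ {\Pr}_\rho[\mathcal E]\ge P(\rho)\ge{\Pr}_0[\mathcal E]-0.002-0.06-2n^{-3\gamma/8}-2e^{-\kappa C_1/3}\ge{\Pr}_0[\mathcal E]-0.1 . \]
The last step holds for large $C_1$, since $\ln n\ge C_1$. Apply this once with $\mathcal E$ the set of accepted inputs, and once with its complement. \qed

\section{Closest Pairs, Nearest Neighbors and Streams}\label{sec:reductions}

We now translate correlations into distances, using $\norm{x-y}^2=2(d-\ip xy)$ for $x,y\in\cube$. Given $\epsilon$, set
\[ \rho=\begin{cases}6\epsilon&\text{if }\epsilon\le1/12,\\[2pt] 1-\dfrac1{200(1+\epsilon)^2}&\text{otherwise,}\end{cases}
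\qquad\quad
r^2=\begin{cases}2d(1-3\rho/4)&\text{if }\epsilon\le1/12,\\[2pt] d/(1+\epsilon)^2&\text{otherwise,}\end{cases} \]
where $d$ and $s$ are as in Theorem~\ref{thm:planted}. In both ranges $s=\Theta(\epsilon^{-2}\log n)$ and $d=O((1+\epsilon^{-2})\log(2n))$.

\begin{lemma}\label{lmm:gap}
Let $n\ge20$. Under each of $\D_0$ and $\D_\rho$, the following hold with probability at least $0.98$.
\begin{enumerate}
\item Any two of the $n+q$ points $x,y$, except for the planted pair of $\D_\rho$, satisfy $|\ip xy|\le\rho d/4$ and $\norm{x-y}>(1+\epsilon)r$.
\item Under $\D_\rho$, we have $\norm{x_I-y_J}\le r$. For $\epsilon\le1/12$ this means $\ip{x_I}{y_J}\ge3\rho d/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each pair in item 1 is independent and uniform. By Hoeffding's inequality, it violates the inner product bound with probability at most $2e^{-\rho^2d/32}\le2n^{-6}$. There are at most $2n^2$ pairs. The inner product bound gives $\norm{x-y}^2\ge2d(1-\rho/4)$. For $\epsilon\le1/12$ this exceeds $(1+\rho/2)r^2\ge(1+\epsilon)^2r^2$. For larger $\epsilon$ it exceeds $d=(1+\epsilon)^2r^2$.

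For $\epsilon\le1/12$, item 2 fails with probability at most $e^{-\rho^2d/32}\le n^{-6}$, again by Hoeffding's inequality. For larger $\epsilon$ we have $\E\norm{x_I-y_J}^2=2d(1-\rho)=r^2/100$, so it fails with probability at most $0.01$ by Markov's inequality.
\end{proof}

Consequently, the acceptance probabilities of a gap-closest-pair protocol under $\D_\rho$ and $\D_0$ differ by at least $1/3-0.04>0.1$.

\paragraph{Proof of Theorem~\ref{thm:asym}.}
For $\epsilon\le1$ we have $1-\rho\ge1/800$, so $(1-\rho)\ln n\ge C_1$ once $n$ is large. By Theorem~\ref{thm:planted}, either Bob sends more than $c_1qs$ bits or Alice sends more than $c_1n_\gamma s$ bits. \qed

\medskip
For the first term of Theorem~\ref{thm:main} we use the lower bound for set disjointness. It is due to~\cite{KS92,Raz92} when $n=O(q)$, and follows from the lopsided disjointness theorem of~\cite{Pat11} for larger $n$.

\begin{lemma}[\cite{KS92,Raz92,Pat11}]\label{lmm:lsd}
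Let $1\le q\le n$. Suppose Alice holds a subset of $[n]$ and Bob holds a subset of $[n]$ of size at most $q$. Deciding whether the sets intersect, with error $1/3$, takes $\Omega(q\log(2n/q))$ bits in total.
\end{lemma}

\paragraph{Proof of the lower bound in Theorem~\ref{thm:main}.}
It suffices to prove each term separately. For the first, map $[n]$ injectively into the cube, and let each player pad their list with a dummy point of their own. With threshold $1/(1+\epsilon)$, the gap-closest-pair problem then decides whether the sets intersect, and Lemma~\ref{lmm:lsd} applies.

For the second term, let $c_1,C_1$ be the constants of Theorem~\ref{thm:planted} for $\gamma=1/2$.

\textbf{Case I:} $(1-\rho)\ln n\ge C_1$. Since $n_\gamma\ge q$, Theorem~\ref{thm:planted} shows that the communication exceeds $c_1qs=\Omega(\epsilon^{-2}q\log(2n))$.

\textbf{Case II:} $(1-\rho)\ln n<C_1$ and $\epsilon>1/12$. Then $\epsilon^{-2}\log(2n)=O(1)$, so the second term is dominated by the first.

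\textbf{Case III:} $(1-\rho)\ln n<C_1$ and $\epsilon\le1/12$. Then $n$ and $q$ are bounded, and it suffices to show $\Omega(\epsilon^{-2})$. Let each player fill their list with copies of a single point, in dimension $d=\lceil200\rho^{-2}\rceil$, with $r$ given by the same formula. By the computation in Lemma~\ref{lmm:gap}, a $\rho$-correlated pair is within distance $r$, and an independent pair is farther than $(1+\epsilon)r$, each with probability at least $1-2e^{-6}>0.99$. For a protocol with $b$ bits, Corollary~\ref{cor:coin} gives $6\rho\sqrt b\ge0.3$. Hence $b=\Omega(\epsilon^{-2})$. \qed

\paragraph{Proof of Theorem~\ref{thm:ann}.}
Assume $\epsilon\le1/12$. We extend a protocol for all-nearest-neighbors to one for the planted pair problem. After obtaining $i_1,\ldots,i_q$, Bob sends these indices to Alice. The players then check the pairs $(x_{i_j},y_j)$ using a noisy OR computation in the style of~\cite{FRPU94}.

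In one \emph{test} of a pair, Bob sends $O(\rho^{-2})$ publicly sampled coordinates of his point. Alice replies ``close'' if the empirical correlation exceeds $\rho/2$, and ``far'' otherwise. If the inner product is at most $\rho d/4$ or at least $3\rho d/4$, the reply is correct with probability at least $0.99$. The players go through the pairs in order, and test each until it has received more ``far'' than ``close'' replies. They accept if the total number of tests reaches $200q$, and reject if they finish earlier.

Assume the events of Lemma~\ref{lmm:gap}. Under $\D_0$, each pair takes at most $1/0.98$ tests in expectation, so by Markov's inequality the players accept with probability at most $0.01$. Under $\D_\rho$, the only valid answer for $y_J$ is $I$, so $i_J=I$ with probability at least $2/3$. In that event, the biased random walk of this pair ever terminates with probability at most $1/99$, and otherwise the players accept. Including the failure probability of Lemma~\ref{lmm:gap}, the two acceptance probabilities differ by more than $1/2$.

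The extension costs Bob $O(q\log n+q\epsilon^{-2})$ bits and Alice $O(q)$ bits. For small $\epsilon_0$ and large $n_0$, both are at most $c_1qs/2\le c_1n_\gamma s/2$. By Theorem~\ref{thm:planted}, in the original protocol either Bob sends at least $c_1qs/2$ bits or Alice sends at least $c_1n_\gamma s/2$ bits. \qed

\paragraph{Proof of Theorem~\ref{thm:stream}.}
Take $q=n$ and $\gamma=1/2$. By Lemma~\ref{lmm:gap}, with probability $0.98$ the closest pair distance of the stream $(X,Y)$ is at most $r$ under $\D_\rho$, and exceeds $(1+\epsilon)r$ under $\D_0$.

For the diameter, use the stream $(X,-Y)$. On the same events, its squared diameter is at least $2d(1+3\rho/4)$ under $\D_\rho$ and at most $2d(1+\rho/4)$ under $\D_0$. Since $\rho\le1/2$, the ratio is at least $1+4\rho/9>(1+\epsilon)^2$.

In either case, an estimate between the true value and $1+\epsilon$ times that value distinguishes the two distributions. The players can simulate $m$ passes by exchanging the memory contents $2m-1$ times and then announcing the answer. By Theorem~\ref{thm:planted}, this takes more than $c_1ns=\Omega(nd)$ bits. \qed

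\appendix

\section{Deferred Proof from Section~\ref{sec:planted}}\label{sec:deferred}

\begin{proof}[Proof of Claim~\ref{clm:op}]
If $\zeta_1,\ldots,\zeta_N$ are independent copies of a random vector $\zeta$, then summing the variances of the entries gives, in the Frobenius norm,
\begin{equation}\label{eq:frob}
\E\Big\lVert\frac1N\sum_{t=1}^N\zeta_t\zeta_t^\top-\E[\zeta\zeta^\top]\Big\rVert_F^2\le\frac{\E\norm\zeta^4}{N}.
\end{equation}
We apply this twice. Let $\Psi$ be the matrix whose $i$th row is $(\rho^{|S|}\chi_S(x_i))_{1\le|S|\le k}$.

First, the rows of $\Psi$ are independent and have Euclidean length $\sigma$. Their second moment matrix is diagonal, with entries at most $1$. The Frobenius norm dominates the operator norm, so~\eqref{eq:frob} and~\eqref{eq:sigma} give
\[ \frac{\E_0\norm{\Psi\Psi^\top}}n=\frac{\E_0\norm{\Psi^\top\Psi}}n\le1+\frac{\sigma^2}{\sqrt n}\le2 . \]

Second, given $X$, the columns of $\Lambda$ are independent copies of the vector $\zeta=(L(x_i,y))_{i\in[n]}$ with $y$ uniform. Its second moment matrix is $\Psi\Psi^\top$. Bonami's lemma states that a function $F$ of degree at most $k$ on the cube satisfies $\E F^4\le9^k(\E F^2)^2$ (see~\cite[Chapter~9]{OD14}). Hence
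\[ \E_y\norm\zeta^4\le n\sum_i\E_yL(x_i,y)^4\le n^2\,9^k\sigma^4 . \]
By~\eqref{eq:frob},~\eqref{eq:sigma} and $q\ge n^\gamma$,
\[ \frac1n\,\E_0\Big\lVert\frac1q\Lambda\Lambda^\top-\Psi\Psi^\top\Big\rVert\le\frac{3^k\sigma^2}{\sqrt q}\le1 . \]
Since $\norm\Lambda^2=\norm{\Lambda\Lambda^\top}$, adding the two bounds proves the claim.
\end{proof}

\section{Closest Pair Upper Bound}\label{sec:upper}

In this section we prove the upper bound in Theorem~\ref{thm:main}, for every dimension and threshold. We rely on two known protocols.

\begin{lemma}[\cite{KOR00}; see also {\cite[Section~5]{IW18}}]\label{lmm:kor}
Let $r>0$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. There is a random map from $\mathbb R^d$ to strings of $O(\epsilon^{-2}\log(1/\delta))$ bits such that, for any fixed $x$ and $y$, their images distinguish $\norm{x-y}\le r$ from $\norm{x-y}>(1+\epsilon)r$ with probability $1-\delta$.
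\end{lemma}

\begin{lemma}[\cite{HW07}]\label{lmm:hw}
With shared randomness, two players holding sets of size at most $m$ can decide whether the sets intersect using $O(m)$ bits, with error at most $0.01$.
\end{lemma}

If $\epsilon\le9$, Bob sends the images of his points under Lemma~\ref{lmm:kor}, with accuracy $\min\{\epsilon,1\}$ and $\delta=1/(3nq)$. Alice announces the answer. This takes $O(\epsilon^{-2}q\log(2n))$ bits.

Now suppose $\omega:=1+\epsilon>10$. We reduce the problem to set disjointness using Gaussian filters with two thresholds, as in~\cite{ALRW17,Chr17}.

\paragraph{Filters}
Let $G$ be a centered Gaussian process on $\{-\Phi,\ldots,\Phi\}^d$ with covariance $\exp(-\norm{x-y}^2/(\omega r)^2)$. It exists because the Gaussian kernel is positive definite. Let $H(t)$ be the probability that a standard Gaussian exceeds $t$, so that $H(t)=\Theta(e^{-t^2/2}/t)$ for $t\ge1$. For a large absolute constant $C_2$, set
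\[ \tau=\sqrt{C_2\ln(2n)},\qquad \Delta=\frac{\tau}{\omega^2}+\frac5\omega\le\frac{\tau}{10},\qquad N=\lceil5/H(\tau)\rceil . \]
The players share independent copies $G_1,\ldots,G_N$ of $G$. For each of his points $y$, Bob puts into a set $V$ the first $t$ with $G_t(y)\ge\tau$, if there is one. Alice forms the set $U$ of all $t$ such that $G_t(x)\ge\tau-\Delta$ for some point $x$ of hers.

\paragraph{Analysis}
Suppose $\norm{x-y}\le r$ for a point $x$ of Alice and a point $y$ of Bob. Bob finds an index $t$ for $y$ with probability at least $1-e^{-5}$. The correlation of $G(x)$ and $G(y)$ is at least $1-\omega^{-2}$. Given $t$ and $G_t(y)$, the value $G_t(x)$ is therefore Gaussian, with mean at least $\tau-\tau/\omega^2$ and variance at most $2/\omega^2$. It exceeds $\tau-\Delta$ with probability at least $0.99$. Hence $U\cap V\ne\emptyset$ with probability at least $0.98$.

Suppose instead that all distances between $X$ and $Y$ exceed $\omega r$. An index $t\in U\cap V$ requires a pair with $G_t(x)+G_t(y)\ge1.9\tau$, and this sum has variance at most $2+2/e$. So $U\cap V\neq\emptyset$ with probability at most
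\[ nqN\,e^{-0.65\tau^2}=O\big(n^2\tau e^{-0.15\tau^2}\big)\le0.01 . \]

In both cases $|V|\le q$ and $\E|U|\le nN\,H(\tau-\Delta)=O(ne^{\tau\Delta})$. By Markov's inequality, with probability $0.99$ we have $|U|\le nT$, for a fixed $T\ge1$ with
\[ \log T=O(1+\tau\Delta)=O(1+\epsilon^{-2}\log(2n)). \]

\paragraph{Testing disjointness}
Put $\eta=q/(nT)$. The players share a sequence of random subsets of $[N]$, each containing every index independently with probability $\eta$. Bob sends the position of the first subset $Z$ that contains $V$. With probability $0.99$ this position is at most $100\eta^{-q}$, so it takes $O(q\log(2nT/q))$ bits.

The set $U\cap Z$ has the same intersection with $V$ as $U$ does. Its expected size is at most $q+\eta nT=2q$, so it has at most $200q$ elements with probability $0.99$. The players apply Lemma~\ref{lmm:hw} to $U\cap Z$ and $V$, and accept if these sets intersect. If any of the size bounds fails, they stop and reject. The total error is below $1/3$, and the communication is
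\[ O\big(q\log(2nT/q)\big)=O\big(q\log(2n/q)+\epsilon^{-2}q\log(2n)\big) \]
bits. This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
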